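# Federated Learning under Gradual Cyclic Participation: When Can Part of the Day Stand In for the Whole?

Claude

*Autonomous unpublished manuscript*

## Abstract

In cyclic client participation, $K$ groups of clients become available in turn, as time zones do over a day. The best known non-convex guarantee, due to Crawshaw and Liu, spends a whole cycle on each gradient step. It allows consecutive groups to be unrelated, although neighboring time zones should hold similar data. We ask whether gradual variation around the cycle removes the factor $K$, and answer this for every Denjoy–Carleman smoothness class. There are three regimes. If the class is not quasi-analytic, every algorithm needs $\Omega(K\epsilon^{-2})$ rounds to find an $\epsilon$-stationary point, even with exact gradients. In particular, no finite number of derivatives helps. If the class is quasi-analytic but not band-limited, a new algorithm that extrapolates gradients from a short arc of the cycle reduces the factor to $o(K)$, while any fixed noise level keeps it at $K^{1-o(1)}$. If the class has $m$ harmonics, the optimal factor under noise is $\Theta(K^{4m/(4m+1)})$. With exact gradients, analytic variation removes the factor altogether. All lower bounds hold for arbitrary randomized algorithms with any number of local steps.

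**Table 1.** Optimal number of rounds divided by $T=\Delta L/\epsilon^2$, as $K\to\infty$ with $T\ge C_0K$. The noise level per round is $\nu=\sigma^2/(SI\epsilon^2)$. The classes are defined in Section 3.2. The previous upper bound [7] is $O(K)$ in every cell.

| Variation around the cycle | $\nu=0$ | Fixed $\nu>0$ |
|---|---|---|
| Finitely many derivatives, or Gevrey order $\beta>1$ | $\Theta(K)$ | $\Theta(K)$ |
| Quasi-analytic, not band-limited | $o(K)$ | $o(K)$ and $K^{1-o(1)}$ |
| Analytic ($\beta=1$) | $\Theta(1)$ | $K\exp(-\Theta(\sqrt{\log K}))$ |
| Gevrey order $0<\beta<1$ | $\Theta(1)$ | $K\exp\big(-(1+\beta+o(1))(\tfrac14\log K)^{1/(1+\beta)}\big)$ |
| Bandwidth $m$ | $\Theta(1)$ | $\Theta(K^{4m/(4m+1)})$ |

## 1 Introduction

In federated learning, a server trains a model on client devices that it can reach only some of the time. Phones tend to be available at night, so the reachable population moves around the globe once a day [11, 22]. Cyclic participation [6] models this with $K$ groups that take turns. Crawshaw and Liu [7] showed that their algorithm, Amplified SCAFFOLD, tolerates arbitrary heterogeneity under this pattern. When all $S$ clients of the available group take $I$ local steps, it needs

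$$
O\left(\frac{\Delta L K}{\epsilon^2}+\frac{\Delta L\sigma^2}{SI\epsilon^4}\right) \tag{1}
$$

rounds. The first term amounts to one gradient step per day, however many rounds a day contains.

This bound ignores the geography that motivates the model. Time zones lie on a circle, and when a day contains many rounds, the available population should change little from one round to the next. Crawshaw and Liu also report that their algorithm does not deteriorate in experiments as the number of groups grows. This raises a question:

*How gradually must the data vary around the cycle before an algorithm can take many useful steps per cycle?*

One might expect similarity between neighbors to be enough. We show that it is not, and that bounds on any finite number of derivatives along the cycle are not enough either. The threshold is the Denjoy–Carleman condition, which decides whether a smooth function is determined by its values on an arc. Beyond the threshold, the server can predict the average gradient of the whole day from a short part of it, and gradient noise determines how short that part can be.

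We make three contributions.

- **A characterization.** For every smoothness class, we determine the best possible speedup over (1), up to a polylogarithm of that speedup. This requires a new algorithm and a lower bound for all randomized algorithms.
- **A trichotomy.** The speedup is unbounded exactly for quasi-analytic classes. At a fixed positive noise level, it is polynomial exactly for band-limited classes, where we find the round complexity up to constants.
- **A trade-off.** Even for sinusoidal variation, saving a factor $\lambda$ over the first term of (1) multiplies the optimal gradient budget by $\Omega(\lambda^4)$. Hence (1) is optimal in every class among algorithms with linear speedup.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithm and the results, and Section 5 concludes. The appendices contain complete proofs.

## 2 Related Work

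**Client Participation.** Block-cyclic data were studied by Eichner et al. [11], and cyclic client groups by Cho et al. [6]. Wang and Ji [19] introduced amplified updates, which Crawshaw and Liu [7] combined with the control variates of SCAFFOLD [13]. FedSUM [20] handles arbitrary schedules, at a cost linear in the maximum delay. None of these guarantees uses similarity between consecutive groups. The closest model to ours is that of Zhu et al. [22], in which the population shifts gradually between a daytime and a nighttime mode. Their subject is the design of multi-branch networks, and they do not determine round complexity.

**Federated Optimization.** Hessian similarity between each client and the global objective is known to reduce communication [15, 18]. It gives no saving here, because opposite time zones may be entirely dissimilar. Our algorithm uses recursive gradient differences [14] on several time scales [21], arranged in a binary tree as in Asi et al. [3].

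**Lower Bounds.** We build on the chain of Carmon et al. [5]. Distributing its links among clients follows [2, 15], and placing the noise on the current link follows Arjevani et al. [1]. Our gated blocks, each hiding a direction behind a dense weak signal, are close to those of Peng, Tang and Jia [16]. We make the strength of each link a smooth periodic function of time, with phases matched to the algorithm's progress.

**Extrapolation.** The duality behind our weights is standard in optimal recovery [10]. The instability of extrapolating band-limited and analytic functions is also well studied [8, 9], and our estimates use classical interpolation formulas. To our knowledge, these phenomena have not previously been connected to the complexity of cyclic participation.

## 3 Problem Setup

There are $N=SK$ clients, where $K\ge2$ is the number of groups ($\bar K$ in [7]). The goal is to find a stationary point of $f=\frac1N\sum_i f_i$, where $f_i(x)=\mathbb E_\xi F_i(x;\xi)$. We keep the conditions of [7] on the objectives.

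**Assumption 1.** **(a)** $f(x_0)-\inf f\le\Delta$. **(b)** Every $f_i$ is $L$-smooth. **(c)** $\nabla F_i(x;\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

### 3.1 Participation Framework

In round $r=0,1,\dots$, the $S$ clients of group $r\bmod K$ are available. Write $\bar f_r$ for their average objective and $\theta_r=2\pi r/K$ for the time of day. Each available client makes $I\ge2$ queries. A query at $x$ returns $F_i(x;\xi)$ and $\nabla F_i(x;\xi)$ for a fresh sample $\xi$. In the lower bounds, a query may depend on private randomness and on all earlier answers, including those of other clients in the same round.

A *profile* is a sequence $1\le\mu_1\le\mu_2\le\dots\le\infty$. Put $M_0=1$ and $M_j=\mu_1\cdots\mu_j$.

**Assumption 2.** There is a family $\phi(\theta,x)$, $2\pi$-periodic in $\theta$, with $\bar f_r=\phi(\theta_r,\cdot)$. For all $x,y$, the map $\theta\mapsto\nabla\phi(\theta,x)-\nabla\phi(\theta,y)$ is infinitely differentiable, and

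$$
\big\|\partial_\theta^j\big(\nabla\phi(\theta,x)-\nabla\phi(\theta,y)\big)\big\|\le M_jL\|x-y\|\qquad\text{for all }j\ge0 .
$$

Only gradient differences are constrained, so the gradients of different groups may still be arbitrarily far apart.

Let $R^*$ be the least number of rounds in which some algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ under Assumptions 1 and 2, in every dimension. Define

$$
T=\frac{\Delta L}{\epsilon^2},\qquad \nu=\frac{\sigma^2}{SI\epsilon^2}.
$$

In this notation, (1) reads $O(T(K+\nu))$.

### 3.2 Specific Profiles

**Finite Smoothness.** If $\mu_1=\infty$, Assumption 2 follows from Assumption 1 by a smooth partition of unity, which recovers the setting of [7]. If $\mu_1=1$ and $\mu_2=\infty$, the difference between neighboring groups is $(2\pi L/K)$-smooth. More generally, $\mu_{j+1}=\infty$ leaves only the first $j$ derivatives constrained.

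**Quasi-Analytic Profiles.** A profile is *quasi-analytic* if $\sum_j1/\mu_j=\infty$. The *Gevrey profile* $\mu_j=j^\beta$ is quasi-analytic exactly when $\beta\le1$. The case $\beta=1$ describes analytic variation.

**Band-Limited Profiles.** For integers $n\ge1$, let

$$
\omega_n=\inf_{j\ge0}M_j/n^j .
$$

This sequence is nonincreasing, with $\omega_1=1$. If $\mu_j\to\infty$, every $\omega_n$ is positive. If $(\mu_j)$ is bounded, there is a largest $m$ with $\omega_m>0$, which we call the *bandwidth*.

For example, suppose that $\phi$ is a trigonometric polynomial of degree $m$ in $\theta$ and that each $\phi(\theta,\cdot)$ is $L$-smooth. Bernstein's inequality then gives Assumption 2 with $\mu_j=m$. Fixed populations mixed with sinusoidal weights have $m=1$.

## 4 Algorithm and Analysis

Both the algorithm and the lower bound are governed by one scalar problem. Let $\mathcal C$ be the set of smooth $2\pi$-periodic functions $p:\mathbb R\to\mathbb R$ with $\|p^{(j)}\|_\infty\le M_j$ for all $j$. Write $\bar p=\frac1K\sum_{r<K}p(\theta_r)$. For $0<\delta\le1$, define the *hiding time*

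$$
H(\delta)=\max\Big\{s\in\mathbb Z_{\ge0}:\ \text{some }p\in\mathcal C\text{ has }\bar p\ge\delta\text{ and }\sum_{r=0}^{s-1}p(\theta_r)^2\le\nu\bar p^2\Big\}. \tag{2}
$$

It measures how long a signal with daily mean at least $\delta$ can remain below the noise.

### 4.1 Algorithm Overview

Once an arc is longer than the hiding time, the daily mean can be predicted from it. Lemma 2 shows that for $s=H(\delta)+1$ there are weights $w\in\mathbb R^s$ with

$$
\nu\|w\|^2\le1,\qquad \Big|\bar p-\sum_{r<s}w_r\,p(\theta_{r_0+r})\Big|\le\delta\quad\text{for all }p\in\mathcal C,\ r_0\ge0. \tag{3}
$$

Algorithm 1 applies these weights to gradient differences. Differences between nearby iterates are small, so a crude prediction from a short arc suffices. Differences between distant iterates need a longer arc, but they are computed less often.

For $k\ge1$, let $\delta_k=2^{-k}k^{-2}$ and $s_k=H(\delta_k)+1$, and let $w^k$ be the corresponding weights.

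> **Algorithm 1: Extrapolated Variance Reduction**
>
> Set $n=\lceil8T\rceil$ and $\eta=1/(2L)$.
>
> 1. Query $x_0$ for $\lfloor8\nu/K\rfloor+1$ full cycles. Let $G_0$ be the average gradient, and set $x_1=x_0-\eta G_0$.
> 2. For $t=1,\dots,n-1$:
>    - Let $2^{k-1}$ be the largest power of two dividing $t$, and let $t^-=t-2^{k-1}$.
>    - In each of the next $80k^2s_k$ rounds, every available client estimates $\nabla f_i(x_t)-\nabla f_i(x_{t^-})$ using $\lfloor I/2\rfloor$ samples at each point. The server averages these estimates over the group.
>    - Split these rounds into $80k^2$ consecutive arcs of length $s_k$. Combine the group averages in each arc with the weights $w^k$, and let $D_t$ be the mean over the arcs.
>    - Set $G_t=G_{t^-}+D_t$ and $x_{t+1}=x_t-\eta G_t$.
> 3. Output a uniformly random element of $x_0,\dots,x_{n-1}$.

**Comparison with [7].** Amplified SCAFFOLD waits until every group has been represented, and it averages with nonnegative weights. Algorithm 1 can update after seeing a vanishing fraction of the groups, and its weights may be large and of either sign.

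### 4.2 Main Results

Define

$$
\Gamma=\sup_{0<\delta\le1}\delta H(\delta),\qquad U=\sum_{k\ge1}k^22^{-k}H(\delta_k),\qquad \Lambda=\frac{K+\nu}{\Gamma}.
$$

From now on, assume $T\ge C_0K$ for a sufficiently large absolute constant $C_0$. This makes the initial cycle negligible.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 attains $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ in $O(TU)$ rounds.

**Theorem 2.** For every profile, $R^*=\Omega(T\Gamma)$.

**Corollary 1.** There are absolute constants $c,C>0$ such that, for every profile,

$$
\frac{c}{\Lambda}\ \le\ \frac{R^*}{T(K+\nu)}\ \le\ \frac{C\log^5(2\Lambda)}{\Lambda}.
$$

Thus $\Lambda$ is the best possible speedup over (1), up to a polylogarithm of $\Lambda$.

**Sampling within Groups.** In our hard instance, the clients of a group are identical. Theorem 2 therefore also holds when $S$ clients are sampled independently in each round from a larger group. Theorem 1 extends to uniform sampling of this kind if every client gradient is within $\kappa$ of its own group's gradient. One replaces $\sigma^2/I$ by $\sigma^2/I+\kappa^2$ in $\nu$, and the two variance bounds used in Appendix A remain valid.

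### 4.3 Application to Specific Profiles

In this subsection, constants may depend on the profile.

**Theorem 3 (Trichotomy).**

**(a)** If $\sum_j1/\mu_j<\infty$, then $R^*=\Theta(T(K+\nu))$.

**(b)** Suppose that $\sum_j1/\mu_j=\infty$ and $\mu_j\to\infty$. For fixed $\nu\ge0$, we have $R^*/T=o(K)$ as $K\to\infty$. For fixed $\nu>0$, we also have $R^*/T\ge K^{1-o(1)}$.

**(c)** If $(\mu_j)$ is bounded, with bandwidth $m$, then

$$
R^*=\Theta\Big(T\big(1+K^{\frac{4m}{4m+1}}\,\nu^{\frac1{4m+1}}+\nu\big)\Big).
$$

For sinusoidal variation, the optimal number of rounds is therefore of order

$$
\frac{\Delta L}{\epsilon^2}+\frac{\Delta L\,K^{4/5}\sigma^{2/5}}{(SI)^{1/5}\epsilon^{12/5}}+\frac{\Delta L\sigma^2}{SI\epsilon^4}.
$$

The Gevrey scale shows how the saving behaves inside regime (b).

**Corollary 2.** Let $\mu_j=j^\beta$ with $0<\beta\le1$. If $\nu=0$, then $R^*=\Theta(T)$. For fixed $\nu>0$ and $K\to\infty$,

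$$
\log\frac{KT}{R^*}=
\begin{cases}
(1+\beta+o(1))\left(\frac14\log K\right)^{1/(1+\beta)}, & \beta<1,\\[2pt]
\Theta(\sqrt{\log K}), & \beta=1.
\end{cases}
$$

For $\beta>1$, Theorem 3(a) shows that the same logarithm is bounded. The saving thus ends abruptly at analyticity.

**Corollary 3.** Let $\sigma>0$, $1\le m<K$ and $\omega_m>0$. If an algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ in $R=KT/\lambda$ rounds, then its gradient budget satisfies

$$
RSI\ \ge\ c\,\lambda^{4m}\,\frac{\Delta L\sigma^2}{\epsilon^4},
$$

where $c>0$ depends only on $m$ and $\omega_m$.

**Linear Speedup.** Corollary 3 applies to every profile with $m=1$. Linear speedup means $RSI=O(\Delta L\sigma^2/\epsilon^4)$, which forces $\lambda=O(1)$. Any asymptotic saving in rounds must be paid for with extra computation.

### 4.4 Proof Sketch

Consider first one harmonic. Every $p(\theta)=a+b\cos(\theta+c)$ satisfies

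$$
\bar p=p(\theta)+\frac{p(\theta-h)-2p(\theta)+p(\theta+h)}{2-2\cos h}.
$$

An arc of $s$ rounds contains about $s/3$ disjoint triples with $h\asymp s/K$. Averaging over them multiplies the noise variance by about $(K/s)^4/s$. The prediction is accurate enough once $s\asymp K^{4/5}\nu^{1/5}$. For general profiles the prediction is also biased, and the binary tree in Algorithm 1 keeps the accumulated bias below the progress of the method.

For the lower bound, take a function $p$ that stays hidden for $s$ rounds. We build a chain whose $t$-th link is multiplied by a shifted copy of $p$, so that the link is faint during rounds $(t-1)s,\dots,ts-1$. The algorithm cannot reach the link before these rounds, and it cannot learn the link's direction during them. The initial gap pays for order $\bar pT$ links, which gives order $\bar psT$ rounds.

The timing has to be reliable. An algorithm that crossed one link early could find the next links at full strength and race through them. We therefore use dense Gaussian noise, under which an early crossing has probability exponentially small in the dimension.

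## 5 Conclusion

Gradual variation removes more than a constant factor from the cost of cyclic participation exactly when the variation is quasi-analytic. At a fixed positive noise level, the saving is polynomial exactly when the variation is band-limited.

**Limitations.** Algorithm 1 needs to know $K$ and the profile. Corollary 1 leaves a factor $\log^5(2\Lambda)$ for general profiles, and the $o(K)$ bound in Theorem 3(b) is qualitative. Our lower bound needs a dimension that grows polynomially with $T$. We have not optimized constants or run experiments, and the savings require many rounds per cycle or very accurate gradients.

## Appendix A: Proof of Theorem 1

### A.1 Preliminary Lemmas

The set $\mathcal C$ is convex, symmetric and invariant under shifts. A shift by $\theta_r$ also preserves $\bar p$.

**Lemma 1.** The function $H$ is nonincreasing, $H(\delta)<K+\nu$, and $H(1/2)\ge\max\{1,\lfloor\nu\rfloor\}$. Consequently $\Lambda\ge1$, and both $\Gamma$ and $U$ are at least $(1+\nu)/6$.

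*Proof.* Monotonicity is immediate from (2). By Cauchy–Schwarz, each full cycle contributes at least $K\bar p^2$ to the sum in (2). So $K\lfloor s/K\rfloor\le\nu$, which gives $s<K+\nu$.

The function $p\equiv1$ shows that $H(1)\ge\lfloor\nu\rfloor$. The function $\sin^2(\theta/2)$ lies in $\mathcal C$, has mean $1/2$ and vanishes at $0$, so $H(1/2)\ge1$. Finally, $\Gamma$ and $U$ are both at least $H(1/2)/2$, and $\max\{1,\lfloor\nu\rfloor\}\ge(1+\nu)/3$. ∎

**Lemma 2.** For $s=H(\delta)+1$, weights satisfying (3) exist.

*Proof.* By shift invariance it suffices to treat $r_0=0$. Let $v_p=(p(\theta_r))_{r<s}$. Since $s>H(\delta)$, every $p\in\mathcal C$ satisfies $\bar p<\delta$ or $\|v_p\|>\sqrt\nu\,\bar p$.

If $\nu>0$, it follows that

$$
\sup_{p\in\mathcal C}\ \min_{\|w\|\le\nu^{-1/2}}\big(\bar p-\langle w,v_p\rangle\big)\le\delta .
$$

Apply the minimax theorem to this ball and the closure of the bounded convex set $\{(\bar p,v_p):p\in\mathcal C\}$. It gives one $w$ that works for all $p$. Replacing $p$ by $-p$ gives the absolute value in (3).

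If $\nu=0$, give the span of $\mathcal C$ the norm whose unit ball is $\mathcal C$. On the kernel of $p\mapsto v_p$, the functional $p\mapsto\bar p$ has norm at most $\delta$. By Hahn–Banach, this restriction extends to a functional $e$ on the span with norm at most $\delta$. The functional $\bar p-e(p)$ vanishes on the kernel, so it equals $\langle w,v_p\rangle$ for some $w$. ∎

### A.2 Proof of the Theorem

**Error of one estimate.** Call the integer $k=k(t)$ in Algorithm 1 the *level* of step $t$. Write

$$
D_t=\nabla f(x_t)-\nabla f(x_{t^-})+b_t+\zeta_t,
$$

where $b_t$ is determined by the history before step $t$, and $\zeta_t$ has mean zero given that history.

For a unit vector $u$ and $x\ne y$, Assumption 2 says that the function

$$
\theta\mapsto\frac{\langle u,\nabla\phi(\theta,x)-\nabla\phi(\theta,y)\rangle}{L\|x-y\|}
$$

belongs to $\mathcal C$. So (3) gives $\|b_t\|\le\delta_kL\|x_t-x_{t^-}\|$.

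The group average in one round has variance at most $2\sigma^2/(S\lfloor I/2\rfloor)\le6\nu\epsilon^2$. Since $\nu\|w^k\|^2\le1$, we get $\mathbb E\|\zeta_t\|^2\le6\epsilon^2/(80k^2)$.

Each round of the initialization has variance at most $\nu\epsilon^2$. Hence $\zeta_0=G_0-\nabla f(x_0)$ has mean zero and $\mathbb E\|\zeta_0\|^2\le\epsilon^2/8$.

**Accumulated error.** Let $A(t)=\{t,t^-,(t^-)^-,\dots\}\setminus\{0\}$. Its elements have distinct levels, and

$$
G_t-\nabla f(x_t)=\hat b_t+\hat\zeta_t,\qquad \hat b_t=\sum_{u\in A(t)}b_u,\qquad \hat\zeta_t=\zeta_0+\sum_{u\in A(t)}\zeta_u .
$$

The $\zeta_u$ are martingale differences, so

$$
\mathbb E\|\hat\zeta_t\|^2\le\frac{\epsilon^2}8+\sum_{k\ge1}\frac{6\epsilon^2}{80k^2}\le\frac{\epsilon^2}4. \tag{4}
$$

Let $a_u$ be the average of $\|G_v\|^2$ over $u^-\le v<u$. Since $\delta_k2^{k-1}=1/(2k^2)$, we have $\|b_u\|\le L\eta\sqrt{a_u}/(2k(u)^2)$. Using $\sum_k1/(2k^2)\le1$ and $L\eta=1/2$, Cauchy–Schwarz gives

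$$
\|\hat b_t\|^2\le\frac14\sum_{u\in A(t)}\frac{a_u}{2k(u)^2}.
$$

An index $u$ belongs to $A(t)$ exactly when $u\le t<u+2^{k(u)-1}$. The intervals $[u^-,u)$ of level $k$ are disjoint and have length $2^{k-1}$. Summing over $t$ therefore yields

$$
\sum_{t<n}\|\hat b_t\|^2\le\frac14\sum_{t<n}\|G_t\|^2. \tag{5}
$$

**Descent.** Smoothness and $\eta=1/(2L)$ give

$$
f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2-\frac\eta4\|G_t\|^2+\eta\|\hat b_t\|^2+\eta\|\hat\zeta_t\|^2 .
$$

Sum over $t<n$ and apply (4) and (5):

$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4\Delta L}{n}+\frac{\epsilon^2}2\le\epsilon^2 .
$$

**Number of rounds.** Initialization takes at most $K+8\nu$ rounds. At most $n2^{1-k}$ steps have level $k$. Each takes $80k^2s_k\le160k^2H(\delta_k)$ rounds, because $H(\delta_k)\ge1$. The total is at most $K+8\nu+320nU$. By Lemma 1 and $T\ge K$, this is $O(TU)$. ∎

## Appendix B: Proof of Theorem 2

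### B.1 Preliminary Definitions

Fix integers $n,s\ge1$ and a function $p\in\mathcal C$ with $\bar p>0$ and

$$
\sum_{r<s}p(\theta_r)^2\le2^{-16}\nu\bar p^2. \tag{6}
$$

The variable is $x=(x^1,\dots,x^n)\in(\mathbb R^d)^n$, and the initial point is $0$. Let $z_1,\dots,z_n$ be independent uniformly random unit vectors in $\mathbb R^d$.

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\rho(v)=v/\sqrt{1+\|v\|^2}$. This map is $1$-Lipschitz, and its second derivative is bounded by an absolute constant.

Put $\psi_0=1$, and for $1\le t\le n$ define

$$
y_t=\langle z_t,\rho(x^t)\rangle,\qquad \psi_t=\Psi(y_t),\qquad h_t=\psi_{t-1}(1+y_t),
$$

$$
\chi_t=\psi_{t-1}\prod_{u=t}^n(1-\psi_u),\qquad p_t(\theta)=p(\theta-\theta_{(t-1)s}).
$$

Here $h_t$ is the $t$-th link and $p_t$ is its strength. The factor $\chi_t$ confines the noise to the most advanced active links.

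A sample $\xi=(\xi_1,\dots,\xi_n)$ consists of independent vectors $\xi_t\sim\mathcal N(0,\varsigma^2\mathrm{Id}/d)$, where $\varsigma=\sigma\bar p/(32\epsilon)$. The unscaled sample loss at time $\theta$ is

$$
\Phi(\theta,x;\xi)=\frac{\bar p}{10}\|x\|^2-\sum_{t=1}^np_t(\theta)h_t-\sum_{t=1}^n\chi_t\langle\xi_t,\rho(x^t)\rangle .
$$

Its expectation $\Phi(\theta,x)$ omits the last sum. Every $p_t$ has daily mean $\bar p$, so

$$
\frac1K\sum_{r<K}\Phi(\theta_r,x)=\bar p\,V(x),\qquad V(x)=\frac{\|x\|^2}{10}-\sum_{t=1}^nh_t .
$$

### B.2 Proofs

**Lemma 3.** There is an absolute constant $L_0$ such that the following hold whenever $d\ge n^2\|\Psi'\|_\infty^2$.

**(a)** $\partial_\theta^j\Phi(\theta,\cdot)$ is $L_0M_j$-smooth for all $j$ and $\theta$, and $V(0)-\inf V\le2n$.

**(b)** $\nabla\Phi(\theta,x;\xi)$ has variance at most $4\varsigma^2$.

**(c)** If $y_n<1/2$, then $\|\nabla V(x)\|>1/8$.

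*Proof.* (a) Each $h_t$ has a Hessian bounded by an absolute constant, and it involves only blocks $t-1$ and $t$. Separating even and odd $t$ shows that $\sum_tc_th_t$ is $O(\max_t|c_t|)$-smooth. Take $c_t=p_t^{(j)}(\theta)$. The quadratic term contributes at most $1/5$, and only when $j=0$. The gap bound follows from $0\le h_t\le2$.

(b) We have $\chi_t=\prod_{u\ge t}(1-\psi_u)-\prod_{u\ge t-1}(1-\psi_u)$. Thus the $\chi_t$ are nonnegative and sum to at most $1$. Also $\|\nabla\chi_t\|^2\le n\|\Psi'\|_\infty^2$. By independence of the $\xi_t$, the variance is at most

$$
\sum_t\Big(2\chi_t^2\varsigma^2+2\|\nabla\chi_t\|^2\frac{\varsigma^2}d\Big)\le4\varsigma^2 .
$$

(c) Let $t$ be the first index with $y_t<1/2$, so that $\psi_{t-1}=1$. Put $v=x^t$ and $\gamma=\sqrt{1+\|v\|^2}$. Block $t$ of $\nabla V$ is

$$
g=\frac v5-a\,D\rho(v)z_t,\qquad a=1+\Psi'(y_t)(1+y_{t+1})\ge1,
$$

with $a=1$ if $t=n$. The matrix $D\rho(v)$ acts as $\gamma^{-3}$ along $v$ and as $\gamma^{-1}$ on the orthogonal complement.

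If $\|v\|\le1$, then $\|g\|\ge2^{-3/2}-1/5>1/8$.

If $\|v\|>1$, let $\alpha\in[0,\pi]$ be the angle between $v$ and $z_t$. Then $y_t<1/2$ implies $\cos\alpha<1/\sqrt2$, so $\sin\alpha\ge\gamma^{-2}\cos\alpha$. The component of $g$ along $v$ is $\|v\|/5-a\gamma^{-3}\cos\alpha$. Its orthogonal component has norm $a\gamma^{-1}\sin\alpha$. These two numbers sum to at least $1/5$, so $\|g\|\ge1/(5\sqrt2)>1/8$. ∎

**Lemma 4.** Suppose an algorithm makes $SI$ queries to $\Phi(\theta_r,\cdot\,;\xi)$ in each round $r<ns$. If $d$ is sufficiently large in terms of $nsSI$, then its output has $y_n\le1/4$ with probability at least $1/2$.

*Proof.* Call rounds $(t-1)s,\dots,ts-1$ *stage* $t$. Count the output as a final unanswered query of stage $n$. A query in stage $t$ is *good* if $y_u\le1/4$ for all $u\ge t$.

Define a truncated oracle that, in stage $t$, replaces $\psi_u$ by zero for all $u\ge t$. Since $\Psi=\Psi'=0$ on $(-\infty,1/4]$, the true and truncated oracles return the same value and gradient at every good query. Couple the two runs by using the same randomness. It then suffices to show that, with probability at least $1/2$, every query in the truncated run is good.

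In stage $t$, the truncated loss does not involve $z_u$ or $\xi_u$ for $u>t$. It involves $z_t$ and $\xi_t$ only through the term

$$
-\psi_{t-1}\big\langle p_t(\theta_r)z_t+\xi_t,\ \rho(x^t)\big\rangle .
$$

We use the spherical cap bound [4, Lemma 2.2]: if $z$ is a uniform unit vector in $\mathbb R^d$ and $\|v\|\le1$, then $\mathbb P(\langle z,v\rangle>1/4)\le e^{-d/32}$.

Fix a query in stage $t$. For $u>t$, it is independent of $z_u$, so $\mathbb P(y_u>1/4)\le e^{-d/32}$.

Now consider $u=t$. For each sample $j$ of stage $t$, put $Y_j=\alpha_jz_t+\xi_{t,j}$, where $\alpha_j=p_t(\theta_r)$ and $r$ is the round of that sample. The query is a function of $(Y_j)_j$ and of randomness independent of $(z_t,(Y_j)_j)$. By (6),

$$
\sum_j\alpha_j^2=SI\sum_{r<s}p(\theta_r)^2\le\frac{\varsigma^2}{64}.
$$

If $\sigma=0$, every $\alpha_j$ vanishes, and the cap bound applies directly.

If $\sigma>0$, let $\mathbb Q$ be the law under which $Y_j=\xi_{t,j}$ instead. The query is independent of $z_t$ under $\mathbb Q$. The Gaussian likelihood ratio satisfies

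$$
\mathbb E_{\mathbb Q}\Big[\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\Big]=\exp\Big(\frac d{\varsigma^2}\sum_j\alpha_j^2\Big)\le e^{d/64}.
$$

By Cauchy–Schwarz, $\mathbb P(y_t>1/4)\le(e^{d/64}e^{-d/32})^{1/2}=e^{-d/128}$.

A union bound over the $nsSI+1$ queries and $n$ blocks finishes the proof. ∎

**Lemma 5.** If $p\in\mathcal C$ has $\bar p>0$ and satisfies (6), then $R^*\ge s\lfloor\bar pT/(512L_0)\rfloor$.

*Proof.* Let $n=\lfloor\bar pT/(512L_0)\rfloor$. There is nothing to prove if $n=0$. Otherwise, put $\ell=16L_0\epsilon/(L\bar p)$ and give every client in group $r$ the sample loss

$$
F_i(x;\xi)=\frac{L\ell^2}{L_0}\,\Phi(\theta_r,x/\ell;\xi).
$$

Lemma 3(a) gives Assumptions 1(b) and 2. It also bounds the initial gap by

$$
\frac{2n\bar pL\ell^2}{L_0}=\frac{512L_0n\epsilon^2}{L\bar p}\le\Delta .
$$

Gradients are scaled by $L\ell/L_0=16\epsilon/\bar p$. By Lemma 3(b), their variance is at most $4\varsigma^2(16\epsilon/\bar p)^2=\sigma^2$.

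By Lemmas 3(c) and 4, the output after $ns$ rounds has $\|\nabla f(\hat x)\|>2\epsilon$ with probability at least $1/2$. Some fixed choice of $z_1,\dots,z_n$ therefore gives $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$. ∎

**Proof of Theorem 2.** Choose $p\in\mathcal C$ and $s$ with $\bar ps\ge\Gamma/2$ and $\sum_{r<s}p(\theta_r)^2\le\nu\bar p^2$.

If $s<2^{16}$, then $\Gamma\le2^{17}$. Apply Lemma 5 to $\sin^2(\theta/2)$ with an arc of one round. This gives $R^*=\Omega(T)=\Omega(T\Gamma)$.

Otherwise, the first $s$ rounds contain $2^{16}$ disjoint arcs of length $s'=\lfloor2^{-16}s\rfloor\ge2^{-17}s$. One of them carries at most a $2^{-16}$ fraction of the sum of squares. So a shift of $p$ satisfies (6) with $s'$ in place of $s$. By Lemma 1,

$$
\bar p\ge\frac{\Gamma}{2s}\ge\frac{1+\nu}{12(K+\nu)}\ge\frac1{12K}.
$$

Since $T\ge C_0K$, the floor in Lemma 5 loses at most a factor of two. Hence $R^*=\Omega(s\bar pT)=\Omega(T\Gamma)$. ∎

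**Proof of Corollary 1.** The lower bound is Theorem 2. The $k$-th term of $U$ is at most $k^4\Gamma$, and it is also at most $k^22^{-k}(K+\nu)$. Use the first bound for $k\le\lceil\log_2\Lambda\rceil$ and the second for larger $k$. This gives $U=O(\Gamma\log^5(2\Lambda))$, and Theorem 1 applies. ∎

## Appendix C: Proofs for Specific Profiles

### C.1 Bounds on the Hiding Time

**Lemma 6.** For $1\le m<K$,

$$
\Gamma\ge\frac{\omega_m}{4\pi\sqrt m}\,K\Big(\frac\nu K\Big)^{1/(4m+1)}.
$$

*Proof.* Assume $\omega_m>0$ and let $p(\theta)=\omega_m\sin^{2m}(\theta/2)$. This is a trigonometric polynomial of degree $m$. Bernstein's inequality gives $\|p^{(j)}\|_\infty\le\omega_mm^j\le M_j$, so $p\in\mathcal C$. Since $m<K$, its daily mean is its constant coefficient:

$$
\bar p=\omega_m\binom{2m}m4^{-m}\ge\frac{\omega_m}{2\sqrt m}.
$$

Let $x=\frac K\pi(\nu/K)^{1/(4m+1)}$. For every integer $0\le s\le x$,

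$$
\sum_{r<s}p(\theta_r)^2\le\omega_m^2\Big(\frac\pi K\Big)^{4m}\frac{s^{4m+1}}{4m+1}\le\frac{\omega_m^2\nu}{4m}\le\nu\bar p^2 .
$$

The sum also vanishes for $s=1$. So $H(\bar p)\ge\max\{1,\lfloor x\rfloor\}\ge x/2$, and the claim follows. ∎

**Lemma 7.** Let $\nu\le K$ and $m\ge1$, and put $B_m=2m+1+4K(\nu/K)^{1/(4m+1)}$.

**(a)** If $\delta>E_m:=4\sum_{n>m}9^n\omega_n$, then $H(\delta)\le4B_m$.

**(b)** Suppose that $\mu_j\le Aj$ for all $j$. There is a constant $C_A$, depending only on $A$, such that $H(\delta)\le C_AB_m$ whenever $\delta>C_Ae^{-m/C_A}$.

*Proof.* Let $q=2m+1$. Let $s=qb$ be the least positive multiple of $q$ that is at least $4K(\nu/K)^{1/(4m+1)}$, so that $s\le B_m$.

By Lemma 1, $H(\delta)\le2K$. We may therefore assume $s\le K/2$ in (a), and $s\le c_AK$ in (b) for a small constant $c_A>0$. It then suffices to show that $H(\delta)<s$.

Suppose instead that some $p\in\mathcal C$ has $\bar p\ge\delta$ and $\sum_{r<s}p(\theta_r)^2\le\nu\bar p^2$. One residue class modulo $b$ carries at most a $1/b$ fraction of this sum. It gives nodes $t_0,\dots,t_{2m}$, spaced $2\pi b/K$ apart, with

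$$
|p(t_j)|\le\bar p\sqrt{q\nu/s}.
$$

In each part we will construct an interpolant $Jp=\sum_jp(t_j)\prod_{l\ne j}\lambda_{jl}$ whose factors satisfy

$$
|\lambda_{jl}(\theta)|\le\frac K{2b|j-l|}\qquad\text{for }|\theta|\le\pi. \tag{7}
$$

Given (7), and using $q^{q-1}/(q-1)!\le e^{q-1}$,

$$
\sum_j\prod_{l\ne j}|\lambda_{jl}|\le\sum_{j=0}^{2m}\frac{(K/2b)^{2m}}{j!\,(2m-j)!}=\frac{(K/b)^{2m}}{(2m)!}\le\Big(\frac{eK}s\Big)^{2m}.
$$

Our choice of $s$ gives $s^{4m+1}\ge4^{4m+1}K^{4m}\nu$. Together with $qe^{4m}\le4^{4m}$, this yields

$$
|Jp|\le\Big(\frac{eK}s\Big)^{2m}\sqrt{\frac{q\nu}s}\ \bar p\le\frac{\bar p}2 .
$$

Since $\bar p\le\max|p|$, we conclude that

$$
\delta\le\bar p\le2\max_{|\theta|\le\pi}|p-Jp|. \tag{8}
$$

**(a)** Use trigonometric interpolation of degree $m$:

$$
\lambda_{jl}(\theta)=\frac{\sin((\theta-t_l)/2)}{\sin((t_j-t_l)/2)}.
$$

Because $s\le K/2$, the inequality $\sin x\ge2x/\pi$ on $[0,\pi/2]$ gives (7). The operator $J$ reproduces $e^{in\theta}$ for $|n|\le m$.

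For $n>m$, put $z=e^{i\theta}$ and $z_l=e^{it_l}$. Then $z^mJ[e^{in\theta}]$ is the polynomial of degree at most $2m$ that interpolates $z^{n+m}$ at the points $z_l$. By Newton's formula, the remainder is $\prod_l(z-z_l)$ times the sum of all monomials of degree $n-m-1$ in $z,z_0,\dots,z_{2m}$. Its modulus is at most

$$
2^{2m+1}\binom{n+m}{2m+1}\le3^{n+m}\le9^n .
$$

Conjugation gives the same bound for frequency $-n$.

Integration by parts bounds the Fourier coefficients of $p$ at frequencies $\pm n$ by $\omega_n$. Hence $|p-Jp|\le2\sum_{n>m}9^n\omega_n$. Now (8) gives $\delta\le E_m$, a contradiction.

**(b)** Here $A\ge1$ and $M_j\le A^jj!$. By Taylor's theorem, $p$ extends holomorphically to the strip $|\operatorname{Im}\theta|<1/(2A)$, where $|p|\le2$. The map $\tau(\theta)=\tanh(\pi A\theta/2)$ sends this strip conformally onto the unit disc. It sends $[-\pi,\pi]$ to $[-\varrho,\varrho]$, where $\varrho=\tau(\pi)<1$.

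Choose $c_A$ so small that every $\tau(t_l)$ lies in $[0,(1-\varrho)/4]$. Interpolate by a polynomial in $\tau$:

$$
\lambda_{jl}(\theta)=\frac{\tau(\theta)-\tau(t_l)}{\tau(t_j)-\tau(t_l)}.
$$

The numerators have modulus at most $1$, and $\tau'\ge1$ between the nodes. So (7) holds.

Apply Hermite's remainder formula to $p\circ\tau^{-1}$ on circles whose radii tend to $1$. It gives

$$
\max_{|\theta|\le\pi}|p-Jp|\le\frac2{1-\varrho}\Big(\frac{1+3\varrho}{3+\varrho}\Big)^{q}.
$$

The ratio is less than $1$, so this contradicts (8) when $C_A$ is large enough. ∎

### C.2 Proof of Theorem 3

**(a)** Lemma 1 gives $U=O(K+\nu)$, which proves the upper bound.

For the lower bound we use [12, Theorem 1.3.5]. For positive numbers $a_0\ge a_1\ge\dots$ with finite sum $a$, it provides a smooth function $u$ supported in $[0,a]$, with $\int u=1$ and $|u^{(j)}|\le2^j/(a_0\cdots a_j)$.

Take $a_0=b$ and $a_j=\min\{b,\,2/\mu_j+2^{-j}\}$ for $j\ge1$, where $b>0$ is small enough that $a\le\pi$. All but finitely many $j$ satisfy $2/a_j\le\mu_j$. Hence $|u^{(j)}|\le CM_j$ for a constant $C$ that depends only on the profile.

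The periodic extension $p$ of $u(\theta-\pi)/C$ thus belongs to $\mathcal C$ and vanishes on $[0,\pi]$. Its daily mean tends to $1/(2\pi C)$ as $K\to\infty$. So $\Gamma=\Omega(K)$ for large $K$. Combining this with $\Gamma\ge(1+\nu)/6$ gives $\Gamma=\Omega(K+\nu)$ for all $K$, and Theorem 2 applies.

**(b)** By Corollary 1, the upper bound follows once we show that $\Gamma=o(K)$. Suppose that $\Gamma>cK$ along a sequence $K\to\infty$, for some $0<c<1$. Then there are $p_K\in\mathcal C$ and $s_K<K+\nu$ with

$$
\bar p_Ks_K>cK,\qquad\sum_{r<s_K}p_K(\theta_r)^2\le\nu .
$$

For large $K$, this forces $\bar p_K>c/2$ and $s_K>cK$.

Divergence of $\sum_j1/\mu_j$ implies that every $M_j$ is finite. By Arzelà–Ascoli and a diagonal argument, a subsequence of $p_K$ converges uniformly, with all derivatives, to some $p\in\mathcal C$. Passing to the limit in the Riemann sums gives

$$
\frac1{2\pi}\int_0^{2\pi}p\ge\frac c2,\qquad\int_0^{2\pi c}p^2=0 .
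$$

The Denjoy–Carleman theorem [17, Theorem 19.11] says the following. If $(M_j)$ is log-convex and $\sum_jM_{j-1}/M_j=\infty$, then a smooth function with $\|p^{(j)}\|_\infty\le M_j$ that vanishes to infinite order at a point is identically zero. This contradicts the last display.

For the lower bound, fix $\nu>0$. Since $\mu_j\to\infty$, every $\omega_m$ is positive. Lemma 6 and Theorem 2 give $R^*/T=\Omega(K^{1-1/(4m+1)})$ for every fixed $m$.

**(c)** If $\nu\le K$, then Lemma 7(a) with $E_m=0$ gives $U=O(B_m)$. If $\nu>K$, then Lemma 1 gives $U=O(\nu)$. In both cases, Theorem 1 yields the upper bound.

Lemmas 1 and 6, with Theorem 2, give the lower bound when $K>m$. When $K\le m$, the middle term is at most $m(1+\nu)$, so Lemma 1 alone suffices. ∎

### C.3 Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** If $\nu=0$, Lemma 7(b) with $A=1$ gives $H(\delta)=O(\log(2/\delta))$. Hence $U=O(1)$. Since $\Gamma\ge1/6$, Theorems 1 and 2 give $R^*=\Theta(T)$.

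Now fix $\nu>0$, and put $X=(\frac14\log K)^{1/(1+\beta)}$. By Corollary 1, it suffices to prove the stated asymptotics for $\log(K/\Gamma)$.

Since $x^j/j!\le e^x$, we have $\omega_m\ge\exp(-\beta m^{1/\beta})$. Lemma 6 with $m=\lceil X^\beta\rceil$ gives

$$
\log\frac K\Gamma\le\beta m^{1/\beta}+\frac{\log K}{4m+1}+O(\log m)=(1+\beta+o(1))X. \tag{9}
$$

For the reverse inequality, first let $\beta<1$. Taking $j=\lfloor n^{1/\beta}\rfloor$ in the definition of $\omega_n$, Stirling's formula gives $\omega_n\le\exp(-(\beta-o(1))n^{1/\beta})$. Since $1/\beta>1$, the factor $9^n$ is negligible. So for each $0<\beta'<\beta$ there is a constant $C$ with $E_{m-1}\le C\exp(-\beta'm^{1/\beta})$ for all $m\ge2$.

Given $\delta$, let $m\ge1$ be the least index with $E_m<\delta$. Then $\delta\le C\exp(-\beta'm^{1/\beta})$, after enlarging $C$ to cover $m=1$. Lemma 7(a) gives $H(\delta)\le4B_m$. Therefore

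$$
\Gamma\le C'+C'K\exp\Big(-\min_{m\ge1}\Big[\beta'm^{1/\beta}+\frac{\log K}{4m+1}\Big]\Big). \tag{10}
$$

Over real $m>0$, the function $\beta m^{1/\beta}+X^{1+\beta}/m$ has minimum $(1+\beta)X$. The minimizer in (10) tends to infinity with $K$. So the minimum in (10) is at least $(\beta'/\beta)(1+\beta-o(1))X$. Letting $\beta'\uparrow\beta$ matches (9).

For $\beta=1$, the same argument with Lemma 7(b) gives (10) for some constant $\beta'>0$. The minimum is then $\Theta(\sqrt{\log K})$, which matches (9) up to a constant. ∎

**Proof of Corollary 3.** Theorem 2 and Lemma 6 give $(R/T)^{4m+1}\ge cK^{4m}\nu$. Substituting $R/T=K/\lambda$ in $4m$ of the factors gives $R\ge c\lambda^{4m}T\nu$. Finally, multiply by $SI$ and use $T\nu SI=\Delta L\sigma^2/\epsilon^4$. ∎
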